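# Optimal Sparse Online Learning via Capped Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an online algorithm, *capped ridge*, for linear prediction with square or logistic loss. The $T$ examples have Euclidean norm at most one and are fixed in advance. They are otherwise arbitrary, and the number of features is unrestricted. The algorithm has three properties:

1. A parameter $k$ sets its sparsity. Each prediction is made with $O(k)$ nonzero weights in expectation.
2. Its expected regret against the unit $L_1$ ball is $O(k+T/k^2)$. This is $O(T^{1/3})$ for $k=T^{1/3}$, whereas truncated gradient and its successors guarantee $O(\sqrt T)$.
3. Its expected running time is the size of the sparse input times $O(\log^2 T)$.

For square loss, we prove that the rate $T^{1/3}$ and the trade-off between sparsity and regret are both optimal up to constant factors, even among algorithms with unlimited running time.

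## 1 Introduction

Linear models for text and advertising are trained on streams with billions of possible features, few of which occur in any one example. Langford, Li and Zhang [15] asked for a learner that produces a small model in this regime, and whose work is proportional to the nonzero features it reads. Their truncated gradient method has that running time and the $O(\sqrt T)$ regret of gradient descent. It leaves two questions open:

1. How many weights are needed? Their theorem controls an $L_1$ penalty, and the number of nonzero weights is only measured in experiments.
2. How much accuracy do speed and sparsity cost? Their benchmark is gradient descent, but a slow and dense learner could do better than gradient descent.

We answer both questions for least squares, the case they implemented, without assumptions on the correlations between features. On the order of $T^{1/3}$ weights are necessary and sufficient for the best possible regret, and nearly linear time suffices to find them.

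The natural routes to such a result run into obstacles:

1. A second-order method with a uniform ridge penalty does not exploit a small $L_1$ norm. In high dimension its guarantee is still $\sqrt T$.
2. One could use a second-order method on frequent features and a first-order method on rare ones. But the loss is curved only in the sum of the two predictions, so the two analyses do not combine when the groups are correlated.
3. One could save time by refitting the model rarely. But a worst-case sequence can exploit the stale weights between refits.

### 1.1 What Others Do

Truncated gradient [15], forward-backward splitting [9] and regularized dual averaging [26] are fast on sparse data. Without strong convexity in the weights, they guarantee regret $O(\sqrt T)$. Faster rates are known under statistical or conditioning assumptions [11, 22].

Online ridge regression and the online Newton step [3, 14, 23] have regret $O(d\log T)$ with $d$ features. They take order $d^2$ time per example, even with recent improvements [24]. Sketched versions [5, 18] are faster, but their time per example grows with the sketch size, and their regret bounds improve on $\sqrt T$ only when the spectrum of the data decays.

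Gerchinovitz and Yu [13] study the minimax regret on $L_1$ balls when each coordinate of an example is bounded. There the rate in high dimension is $\sqrt T$, up to logarithms. Under the same normalization, $k$ weights approximate the unit $L_1$ ball with excess loss $O(1/k)$ [20]. We use the Euclidean normalization of [15], for which the right exponents are different.

The closest regret bound is due to Gerchinovitz [12]. His exponential weights forecaster competes with every $k$-sparse vector at a cost of $k$ times a logarithm. Applied to a randomly rounded comparator, this gives $T^{1/3}$ up to logarithms, so the exponent is implicit in his work. However, that forecaster integrates a non-log-concave density over all features, and it does not produce sparse weights. Computational hardness is known for the related task of matching the best $k$-sparse vector while reading only $O(k)$ features [10]. We know of no published method that goes below $\sqrt T$ in our setting in nearly linear time.

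### 1.2 What We Do

We start with a very strong ridge penalty and weaken it on each feature whose weight grows large. The resulting linear systems are solved rarely. A random low-dimensional correction protects the predictions between solves.

The table compares guarantees against the unit $L_1$ ball. Here $N$ is the size of the sparse input.

| Method | Regret | Nonzero weights | Total time |
|---|---|---|---|
| Truncated gradient [15] | $O(\sqrt T)$ | no bound given | $O(N)$ |
| Online ridge [3, 23] | $O(\min\{\sqrt T,\ d\log T\})$ | $d$ | $O(d^2T)$ |
| Exponential weights [12] | $T^{1/3}\,\mathrm{polylog}\,T$ | dense | no polynomial bound given |
| Capped ridge | $O(T^{1/3})$ | $O(T^{1/3})$ | $O(N\log^2T)$ |

Section 3 explains the method and states the main theorem. Section 4 gives the algorithm, Section 5 its implementation, and Section 6 the matching lower bounds.

The result has three limitations:

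- The guarantees hold in expectation, for sequences that do not depend on the algorithm's random choices.
- The time bound is amortized, so an individual step can be slow.
- The training state is larger than the predictor. Section 5 uses hashing to make its size independent of $d$.

Our constants are large, and we make no empirical claims.

## 2 Online Learning with a Ridge Penalty

For $t=1,\dots,T$:

1. The learner fixes a weight vector $w_t\in\mathbb R^d$.
2. An example $x_t$ arrives, and the learner predicts $w_t^\top x_t$.
3. The label $y_t$ is revealed, and the learner pays $\phi_t(w_t^\top x_t)$, where $\phi_t(p)=\phi(p,y_t)$.

The regret against a vector $u$ is
$$\mathrm{Reg}(u)=\sum_{t=1}^T\big[\phi_t(w_t^\top x_t)-\phi_t(u^\top x_t)\big].$$

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $\|x\|_M^2=x^\top Mx$. The input size is $N=T+\sum_t\|x_t\|_0$. Arithmetic operations, hash table operations, and uniform or Gaussian random draws have unit cost.

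A standard second-order learner keeps a vector $v$ and a matrix $M=\lambda I+\sum_i x_ix_i^\top$. It multiplies each gradient by $M^{-1}$ before taking a step. The analysis tracks the potential $\|u-v\|_M^2$ and bounds the regret by
$$\lambda\|u\|^2+O\big(\ln\det(M/\lambda)\big).$$
The second term is $O(T/\lambda)$, and in high dimension it can be that large. To obtain regret of order $k$, we therefore take $\lambda=T/k$. The task is then to avoid paying $\lambda\|u\|^2$.

## 3 Sparse Online Learning

The method has three ingredients, which we describe before stating the guarantee. Throughout, $\eta=k/T$.

### 3.1 Unbiased Coefficient Rounding

Give each feature $j$ an independent uniform number $U_j\in(0,1)$. For $\sigma>0$, define
$$\mathrm{Rd}(z,\sigma)_j=\begin{cases}z_j&\text{if }|z_j|\ge\sigma,\\ \sigma^2/z_j&\text{if }\sigma\sqrt{U_j}\le|z_j|<\sigma,\\ 0&\text{otherwise.}\end{cases}$$
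This is sampling by squared magnitude, as used for matrices in [1]. Coordinate $j$ has mean $z_j$ and variance at most $\sigma^2$. It is nonzero with probability $\min\{1,z_j^2/\sigma^2\}$. Hence, for every $x$ and every set $S$ of features,
$$\mathrm{Var}\big(\mathrm{Rd}(z,\sigma)^\top x\big)\le\sigma^2\|x\|^2,\qquad \mathbf E\|\mathrm{Rd}(z,\sigma)\|_0\le|S|+\sigma^{-2}\sum_{j\notin S}z_j^2.\tag{1}$$
We round only to predict. The training state never depends on the $U_j$.

### 3.2 Capping the Ridge Penalty

Each feature has its own ridge coefficient $\lambda_j$, initially $1/\eta$. Whenever the penalty $\lambda_jv_j^2$ exceeds a cap, we divide $\lambda_j$ by four and leave $v$ unchanged. We call this a *cut*.

A cut that removes an amount $c$ from $\lambda_j$ lowers the potential by
$$c(u_j-v_j)^2=cu_j^2-2cv_ju_j+cv_j^2.$$
The first term refunds part of the initial charge $u_j^2/\eta$. The second is linear in $u_j$. For a constant cap, its coefficients over successive cuts form a geometric series with sum $O(\eta^{-1/2})$. The third term is a profit, which pays for the extra freedom given to the feature. This suggests regret of order $k+\sqrt{T/k}\,\|u\|_1$.

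The rule descends from the finite-threshold version of truncated gradient, which exempts large weights from shrinkage. It also resembles iteratively reweighted least squares [8]. The idea of earning negative regret by increasing a learning rate comes from work on bandits [2, 4].

### 3.3 Delayed Updates

We hold $v$, called the *anchor*, fixed during a *block* of examples, and accumulate the sum $G$ of the gradients at $v$. At the end of the block we take the step $-\frac12M^{-1}G$. The matrix $M$ is built from a few examples, sampled by leverage as in [5, 7]. Infrequent refitting is familiar from stochastic problems [27]. On a worst-case sequence, the delay costs order $\|G\|^2_{M^{-1}}$ per block.

To recover this cost, we draw a random *probe matrix* $P$ with $O(\log T)$ columns and let $K=\eta I+PP^\top$ stand in for $M^{-1}$. Related sketches appear in [6, 21]. Inside the block we predict with $v-6KG$. The vector $KG$ need not be close to $M^{-1}G$. It is enough that $K$ captures the length of $G$, because the correction then earns more than the delay costs.

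One difficulty remains. To prevent a weight from jumping far past the cap, a block must end when $\|G\|_K^2$ reaches a level $b$. This could happen too often for the algorithm to be fast. However, each such block earns a profit of at least $b$. Once the total profit is a large multiple of $kb$, we restart with $b$ and the cap doubled. The profit pays for the coarser accuracy of the next *phase*, and every phase has only $O(k)$ blocks.

### 3.4 Regret Analysis

**Assumption 3.1.** We have $\|x_t\|\le1$. Each $\phi_t$ is differentiable and has a minimizer in $[-2,2]$. There is a constant $\mu\in(0,1]$ such that for all $p,p'$,
$$\mu(p'-p)^2\le\phi_t(p')-\phi_t(p)-\phi_t'(p)(p'-p)\le(p'-p)^2.$$

It follows that $|\phi_t'(p)|\le2(|p|+2)$ and $\phi_t(p)-\min\phi_t\le(|p|+2)^2$. Two standard losses are covered:

- *Square loss.* The function $(p-y)^2$ with $|y|\le1$ satisfies the assumption with $\mu=1$.
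- *Logistic loss.* For $y=\pm1$, the function $\ln(1+e^{-yp})+\frac12\max\{|p|-1,0\}^2$ satisfies it with $\mu=0.09$. This function dominates the logistic loss and equals it on $[-1,1]$. So our regret bound holds for logistic loss whenever $\|u\|\le1$.

We measure the comparator by
$$\|u\|_{(k)}=\min_{u=u'+u''}\big(\|u'\|_1+\sqrt k\,\|u''\|\big)\ \le\ \min\{\|u\|_1,\ \sqrt k\,\|u\|\}.$$

**Theorem 3.1 (Sparse regret in nearly linear time).** Let Assumption 3.1 hold, let $T\ge200$, and let $\ln T\le k\le\sqrt T$. There is a constant $C$, depending only on $\mu$, such that Algorithm 1 has the following properties on every fixed sequence.

1. For every $u\in\mathbb R^d$,
$$\mathbf E\,\mathrm{Reg}(u)\le C\left(k\,(1+\|u\|^2)+\frac{T\,\|u\|_{(k)}^2}{k^2}\right).$$
2. For every $t$, $\ \mathbf E\|w_t\|_0\le Ck$.
3. The expected total running time is at most $CN\ln^2T$.

Parts 1 and 2 are proved in the appendix, and part 3 in Section 5.

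None of the bounds involves $d$. For $k=\sqrt T$, the theorem recovers the guarantee of gradient descent. For smaller $k$ it improves on that guarantee whenever $u$ is sufficiently concentrated. The finite-threshold bound of [15] has a penalty term that depends on the algorithm's trajectory. The bound here depends only on $u$.

### 3.5 Stochastic Setting

Suppose that the examples are drawn independently from one distribution, such as the uniform distribution on a training set. Let $L(w)=\mathbf E\,\phi(w^\top x,y)$.

**Theorem 3.2.** Under the conditions of Theorem 3.1, let $\tau$ be an independent uniform element of $\{1,\dots,T\}$. Then $\mathbf E\|w_\tau\|_0\le Ck$, and for every $u$,
$$\mathbf E\,L(w_\tau)\le L(u)+C\left(\frac{k(1+\|u\|^2)}{T}+\frac{\|u\|_{(k)}^2}{k^2}\right).$$

*Proof.* Apply Theorem 3.1 conditionally on the sample, and then average over the sample. Since $w_t$ is independent of $(x_t,y_t)$, we have $\mathbf E\,\phi_t(w_t^\top x_t)=\mathbf E\,L(w_t)$. Divide by $T$. $\square$

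Thus one pass over $O(\epsilon^{-3/2})$ examples gives a model with $O(\epsilon^{-1/2})$ weights whose risk is within $\epsilon$ of the best in the unit $L_1$ ball, all in expectation. A $\sqrt T$ regret bound gives this accuracy after order $\epsilon^{-2}$ examples.

## 4 The Capped Ridge Algorithm

The stored examples form the rows of a matrix $R$. At all times we write
$$\Lambda=\mathrm{diag}(\nu+\lambda_j),\qquad M=\Lambda+R^\top R,\qquad S=\{j:\lambda_j<1/\eta\}.$$
Here $\nu$ is a ridge coefficient that is never cut, and $M\succeq\Lambda\succeq\nu I\succeq I$. The counters $D$ and $Q$ record the profit from cuts and from corrections.

---

**Algorithm 1: Capped Ridge**

**Inputs:** horizon $T$, sparsity parameter $k$, curvature $\mu$.

Set $\eta=k/T$, $\ \theta=2\cdot10^5/\mu$, $\ \nu=\theta k$.

**For** each level $b=1,2,4,\dots$ with $b<T$, run a phase. Start it with $v=0$, all $\lambda_j=1/\eta$, $R$ empty, and $D=Q=0$.

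**While** $\|v\|_\Lambda^2+D+Q<\nu b$, run a block:

1. Draw a probe matrix $P$ as in Section 5. Set $K=\eta I+PP^\top$ and $G=0$.
2. Process examples until a row is appended to $R$, or $\|G\|_K^2\ge b$, or the data end:
   - (a) Predict with $w_t=\mathrm{Rd}(\tilde w_t,\sqrt{\eta b})$, where $\tilde w_t=v-6KG$.
   - (b) Set $a_t=\phi_t'(v^\top x_t)$ and $G\leftarrow G+a_tx_t$.
   - (c) Set $\pi_t=\|x_t\|_K^2$. With probability $\pi_t$, append the row $\sqrt{\mu/\pi_t}\,x_t$ to $R$.
3. Using the current $M$, find $\Delta$ with $\|M\Delta+G/2\|\le1/T$. Set $v\leftarrow v+\Delta$ and $Q\leftarrow Q+\|G\|_K^2$.
4. For each $j$ with $\Delta_j\ne0$ and $\lambda_jv_j^2>\theta b$, set $D\leftarrow D+\frac34\lambda_jv_j^2$ and then $\lambda_j\leftarrow\lambda_j/4$.

Stop after completing the block that contains example $T$.

**Abort** immediately if step 2(c) computes $\pi_t>5/k$, or if $R$ has more than $150k/\mu$ rows. After an abort, or after the last level is exhausted, use $w_t=0$ on all remaining examples.

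---

The loop conditions guarantee that, whenever step 2(a) is executed,
$$\|v\|_\Lambda^2+D+Q<\nu b\qquad\text{and}\qquad\|G\|_K^2<b.\tag{2}$$
Each cut adds more than $\frac34\theta b$ to $D$. So fewer than $4k/3$ cuts have been made so far in the phase, and
$$|S|\le4k/3,\qquad\|v\|\le\sqrt b,\qquad|a_t|\le6\sqrt b.\tag{3}$$
Every block but the last either appends a row or adds at least $b$ to $Q$. Therefore each phase has $O(k)$ blocks. These facts hold on every run.

For least squares, $\mu=1$ and $a_t=2(v^\top x_t-y_t)$. Let
$$W_s=\{u:\|u\|_1\le s,\ \|u\|\le1\}.$$

**Corollary 4.1 (Square loss).** Let $|y_t|\le1$, $T\ge200$ and $1\le s\le T^{1/4}$.

1. For every budget $m\ge C\ln T$, some choice of $k$ gives $\mathbf E\|w_t\|_0\le m$ and, for all $u\in W_s$,
$$\mathbf E\,\mathrm{Reg}(u)=O\Big((s^2T)^{1/3}+T\min\{s^2/m^2,\ 1/m\}\Big).$$
2. For $1\le p\le2$, the choice $k=T^{p/(p+2)}$ gives expected regret $O(T^{p/(p+2)})$ against the unit $L_p$ ball.

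*Proof.* For part 1, take $k=\min\{m/C,\ (s^2T)^{1/3}\}$.

For part 2, let $u'$ consist of the entries of $u$ that exceed $k^{-1/p}$ in absolute value, and let $u''=u-u'$. Then $\|u'\|_1\le k^{1-1/p}$ and $\|u''\|^2\le k^{1-2/p}$. Hence $\|u\|_{(k)}\le2k^{1-1/p}$, and the regret is $O(k+Tk^{-2/p})$. $\square$

In particular, a unit vector with $n\le\sqrt T$ nonzero entries lies in $W_{\sqrt n}$, so it can be matched with regret $O((nT)^{1/3})$.

## 5 Efficient Implementation

All vectors are kept in hash tables, and $\lambda_j$ is stored only for $j\in S$. Neither $M$ nor $K$ is ever formed.

### 5.1 Solving the Linear Systems

We use the randomized coordinate method of Leventhal and Lewis [17], and include its short analysis. Let
$$\omega=\sum_r(1+\|r\|^2/\nu)\,\|r\|_0,$$
where the sum is over the rows of $R$.

**Lemma 5.1.** Given $f$, one can find $z$ with $\|Mz-f\|\le1/T$ in expected time $O(1+\|f\|_0+\omega\ln(T+\|f\|))$. The support of $z$ lies in the union of the supports of $f$ and the rows of $R$.

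*Proof.* If $R$ is empty, return $\Lambda^{-1}f$. Otherwise let $H=I+R\Lambda^{-1}R^\top$ and $\alpha^*=H^{-1}R\Lambda^{-1}f$. Starting from $\alpha=0$, maintain $z=\Lambda^{-1}(f-R^\top\alpha)$. The vector $h=Rz-\alpha$ satisfies
$$h=H(\alpha^*-\alpha),\qquad Mz-f=R^\top h.$$

One step picks row $i$ with probability $H_{ii}/\mathrm{tr}\,H$ and adds $h_i/H_{ii}$ to $\alpha_i$. With a precomputed alias table for the sampling, this costs $O(\|r_i\|_0)$.

The step decreases $\|\alpha-\alpha^*\|_H^2$ by $h_i^2/H_{ii}$. Since $H\succeq I$, the expected decrease is
$$\frac{\|h\|^2}{\mathrm{tr}\,H}\ge\frac{\|\alpha-\alpha^*\|_H^2}{\mathrm{tr}\,H}.$$
A sweep of $\lceil\mathrm{tr}\,H\rceil$ steps therefore divides the expected squared error by at least $e$. Its expected cost is $O(\omega)$, because $H_{ii}\le1+\|r_i\|^2/\nu$. After each sweep we compute $R^\top h$ and stop if its norm is at most $1/T$.

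Every row has $\|r\|^2\le1/\eta\le T$, because $\pi_t\ge\eta\|x_t\|^2$. Thus $\|R\|_F^2\le T^2$. It follows that $\|\alpha^*\|_H^2\le T^2\|f\|^2$ and $\|R^\top h\|^2\le2T^4\|\alpha-\alpha^*\|_H^2$. By Markov's inequality, the probability of needing more than $n$ sweeps is at most $2T^8\|f\|^2e^{-n}$. $\square$

### 5.2 Drawing the Probe Matrix

We adapt Gaussian sampling by perturbation [19]. Draw $\zeta\sim\mathcal N(0,\Lambda^{-1})$ and $\zeta'\sim\mathcal N(0,I)$ independently, and set
$$p=\zeta_S+M^{-1}R^\top(\zeta'-R\zeta).\tag{4}$$
Here $\zeta_S$ equals $\zeta$ on $S$ and is zero elsewhere. Only the coordinates of $\zeta$ that lie in $S$ or in a stored row need to be generated.

Compute $q=\lceil1200\ln T\rceil$ independent copies of (4) using Lemma 5.1. Divide them by $\sqrt q$ and use them as the columns of $P$. Repeat the whole draw until
$$\mathrm{tr}(P^\top\Lambda P)\le\nu.\tag{5}$$

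For a block that starts at round $t_0$, the *test vectors* are $x_t$ and $\sum_{i=t_0}^t\phi_i'(v^\top x_i)x_i$, for $t_0\le t\le T$. We call $P$ *accurate* if every test vector $g$ satisfies
$$\tfrac14\|g\|^2_{M^{-1}}\le\|g\|_K^2\le4\big(\|g\|_{M^{-1}}^2+\eta\|g\|^2\big),\tag{6}$$
with $M$ taken at the start of the block. The test vectors are determined before $P$ is drawn. This is why we evaluate gradients at the anchor and require a fixed sequence.

**Lemma 5.2.** Given the past, each draw satisfies (5) with probability at least $1/2$. The accepted matrix is accurate with probability at least $1-8T^{-5}$.

*Proof.* Let
$$p'=\zeta+M^{-1}R^\top(\zeta'-R\zeta)=M^{-1}(\Lambda\zeta+R^\top\zeta').$$
Then $\mathbf E\,p'p'^\top=\mathbf E\,p'\zeta^\top=M^{-1}$. So $p'-\zeta$ has covariance $\Lambda^{-1}-M^{-1}$, and
$$\mathbf E\|p'-\zeta\|_\Lambda^2=\mathrm{tr}(RM^{-1}R^\top)\le150k/\mu,$$
since $RM^{-1}R^\top\preceq I$. Also $\mathbf E\|\zeta_S\|_\Lambda^2=|S|$. The solver's error is at most $1/T$ in the $M$-norm, and hence in the $\Lambda$-norm and the Euclidean norm. Therefore
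$$\mathbf E\,\mathrm{tr}(P^\top\Lambda P)\le3(4k/3+150k/\mu+1)\le\nu/2.$$
Markov's inequality gives the first claim.

Now fix $g$, and put $A=\|g\|_{M^{-1}}$ and $B=\sqrt\eta\,\|g\|$. The variable $g^\top p'$ has standard deviation $A$. The vector $p'-p$ is the part of $\zeta$ outside $S$, so $g^\top(p'-p)$ has standard deviation at most $B$. Hence $g^\top p$ is a centered Gaussian whose standard deviation is within $B$ of $A$.

A chi-square variable with $q$ degrees of freedom lies in $[q-2\sqrt{qx},\ q+2\sqrt{qx}+2x]$ except with probability $2e^{-x}$ [16]. For $x=q/200$, this interval is contained in $[0.81q,\ 1.21q]$. The solver changes $\|P^\top g\|$ by at most $\|g\|/T\le0.1B$. So, except with probability $2T^{-6}$,
$$0.9A-B\le\|P^\top g\|\le1.1A+1.2B.$$
Since $\|g\|_K^2=B^2+\|P^\top g\|^2$, this implies (6). There are at most $2T$ test vectors, and conditioning on (5) at most doubles the failure probability. $\square$

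### 5.3 Total Time and Memory

*Proof of Theorem 3.1, part 3.* During a block we maintain $G$, $\|G\|^2$ and $P^\top G$. Any one coordinate of $\tilde w_t$, and hence of $w_t$, can then be computed in $O(q)$ time. A prediction needs only the coordinates in the support of $x_t$. So step 2 costs $O(Nq)$ in total.

By Lemmas 5.1 and 5.2, steps 1, 3 and 4 have expected cost
$$O(\|G\|_0+qk+q\,\omega\ln T)$$
per block. Here we use Jensen's inequality and the fact that each right-hand side $f$ has $\mathbf E\|f\|^2\le T^{O(1)}$. The value $\|v\|_\Lambda^2$ is updated only on the coordinates that change.

The terms $\|G\|_0$ sum to at most $N$. There are $O(k\ln T)$ blocks, so the terms $qk$ sum to $O(k^2\ln^2T)=O(T\ln^2T)$.

Example $t$ is stored with probability $\pi_t\le5/k$. If stored, it adds at most $(1+1/(\pi_t\nu))\|x_t\|_0$ to $\omega$. Its expected contribution is therefore at most $6\|x_t\|_0/k$. It remains stored for one phase, that is, for $O(k)$ blocks. So the expected sum of $\omega$ over all blocks is $O(N)$, and the last terms total $O(N\ln^2T)$. $\square$

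The vector $w_t$ is represented implicitly. Writing it out, for example to deploy $w_\tau$, takes $O(N\ln T)$ time once.

The training state has an entry for every feature seen. Feature hashing [25] removes this dependence, with buckets taking the place of features.

**Corollary 5.1.** Hash the features into $\lceil k^2\rceil$ buckets. The algorithm then stores $O(k^2\ln T)$ numbers and $O(k)$ examples. It satisfies parts 2 and 3 of Theorem 3.1, and
$$\mathbf E\,\mathrm{Reg}(u)=O\Big(k(1+\|u\|^2)+T(1+\|u\|_1^2)/k^2\Big).$$

*Proof.* Let $F$ be the hashing map. It uses a universal hash function for the buckets and, independently, 4-wise independent random signs. Then $\|Fu\|_1\le\|u\|_1$. The product $(Fu)^\top Fx$ has mean $u^\top x$ and variance at most
$$k^{-2}\sum_{i<j}(u_ix_j+u_jx_i)^2\le2\|u\|^2\|x\|^2/k^2.$$
In particular, $\mathbf E\|Fu\|^2=\|u\|^2$, and Chebyshev's inequality gives $\Pr(\|Fx_t\|>2)\le1/(4k^2)$.

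Feed the algorithm $Fx_t/2$ when $\|Fx_t\|\le2$, and the zero vector otherwise. By Assumption 3.1, the expected loss of the comparator $2Fu$ exceeds that of $u$ by at most $(2\|u\|^2+1)/k^2$ per round. Apply Theorem 3.1 conditionally on $F$. $\square$

## 6 Lower Bounds

Corollary 4.1 is tight up to constant factors. The proofs are standard arguments with orthogonal examples, and they place no limit on computation.

**Theorem 6.1.** Consider square loss with $\|x_t\|\le1$ and $|y_t|\le1$. Let $T\ge200$ and $1\le s\le T^{1/4}$, and let $d$ be sufficiently large. Every randomized online algorithm satisfies the following.

1. For some sequence and some $u\in W_s$, we have $\mathbf E\,\mathrm{Reg}(u)\ge(s^2T)^{1/3}/128$. For the unit $L_p$ ball with $1\le p\le2$, the corresponding bound is $T^{p/(p+2)}/128$.
2. Suppose that $\mathbf E\|w_t\|_0\le m$ for all $t$ and all sequences, where $m$ is a positive integer. Then for some sequence and some $u\in W_s$,
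$$\mathbf E\,\mathrm{Reg}(u)\ge\tfrac T8\min\{s^2/m^2,\ 1/m\}.$$

*Proof.* In both parts it suffices to prove the bound on average over a random instance.

For part 1, let $n=\lceil(s^2T)^{1/3}\rceil$ and $\gamma=\frac14\sqrt{n/T}$. Draw $u$ uniformly from $\{\pm\gamma\}^n$. Since $n\le2(s^2T)^{1/3}\le2\sqrt T$, we have $u\in W_s$. Present each basis vector $e_j$, for $j\le n$, exactly $\lfloor T/n\rfloor$ times, with independent labels $\pm1$ of mean $u_j$. Fill any remaining rounds with zeros.

The two possible laws of the labels for feature $j$ have Kullback–Leibler divergence at most $4\gamma^2T/n=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So in each round with $x_t=e_j$, the prediction $\hat y_t$ satisfies $\hat y_tu_j\le0$ with probability at least $1/4$. The expected regret in that round is $\mathbf E(\hat y_t-u_j)^2\ge\gamma^2/4$. There are at least $T/2$ such rounds, which gives $n/128$.

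For the $L_p$ ball, use $n=\lceil T^{p/(p+2)}\rceil$ instead. Then $\|u\|_p=n^{1/p}\gamma\le1$.

For part 2, let $n=2m$ and $\gamma=\min\{s/n,\ n^{-1/2}\}$. Let $u$ have $n$ entries equal to $\gamma$. Draw each $x_t$ uniformly from $e_1,\dots,e_n$, and set $y_t=\gamma$. The comparator has zero loss. Since $w_t$ is fixed before $x_t$ arrives, the learner predicts zero with probability at least $1/2$. Its expected loss is therefore at least $T\gamma^2/2$. $\square$

## 7 Conclusion

For online least squares against the unit $L_1$ ball, the best possible regret with $m$ nonzero weights is $\Theta(T^{1/3}+T/m^2)$, for every $m\ge C\ln T$. Capped ridge attains this rate in nearly the time needed to read the data, with no dependence on the number of features. The same upper bound holds for logistic loss.

We do not know whether this regret and running time can be achieved when the examples react to past predictions, or with a worst-case time bound on every step.

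## A Proof of Theorem 3.1

Fix $u$. Let $I_t$ indicate that example $t$ is appended to $R$. For a round inside a block, define
$$\rho_t=\phi_t(\tilde w_t^\top x_t)+\eta b\|x_t\|^2-\phi_t(u^\top x_t),\qquad \varepsilon_t=\mu\Big(\frac{I_t}{\pi_t}-1\Big)\big((u-v)^\top x_t\big)^2.$$
For a round in which the algorithm has fallen back to $w_t=0$, let $\rho_t=\phi_t(0)-\phi_t(u^\top x_t)$, which is at most $4$. If $x_t=0$ or no coin is tossed in round $t$, put $I_t=\pi_t=\varepsilon_t=0$.

The rounding is unbiased and independent of the training state. So (1) and Assumption 3.1 give $\mathbf E\,\mathrm{Reg}(u)\le\mathbf E\sum_t\rho_t$. Each $\varepsilon_t$ has mean zero given everything before its coin toss. Therefore
$$\mathbf E\,\mathrm{Reg}(u)\le\mathbf E\sum_{t=1}^T(\rho_t-\varepsilon_t).\tag{7}$$
We bound this sum first over one block, then over one phase, and finally over the whole run.

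**Lemma A.1.** Consider a block that has an accurate probe matrix and does not abort. Let $v$ and $M$ be the values at its start, $G$ the value at its end, and $M^+$ the matrix used in step 3. Then $\|\Delta\|_{M^+}\le8\sqrt b$, and with sums taken over the block,
$$\sum_t(\rho_t-\varepsilon_t)\le\|u-v\|_M^2-\|u-v-\Delta\|_{M^+}^2-\|G\|_K^2+145\,b\sum_t\pi_t+\frac{2\|u\|+4b}{T}.$$

*Proof.* Write $M^+\Delta=-G/2+\delta$, where $\|\delta\|\le1/T$. Since $M^+\succeq M\succeq I$, inequality (6) gives
$$\|\Delta\|_{M^+}\le\tfrac12\|G\|_{M^{-1}}+\|\delta\|\le\|G\|_K+1/T.\tag{8}$$
Before the last example of the block, $\|G\|_K<\sqrt b$. That example adds at most $|a_t|\sqrt{\pi_t}\le6\sqrt b$. This proves the first claim.

*The anchor.* The lower bound in Assumption 3.1 gives
$$\sum_t\big[\phi_t(v^\top x_t)-\phi_t(u^\top x_t)\big]\le-G^\top(u-v)-\mu\sum_t\big((u-v)^\top x_t\big)^2.$$
Expanding the new potential gives
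$$\|u-v-\Delta\|_{M^+}^2=\|u-v\|_M^2+\mu\sum_t\frac{I_t}{\pi_t}\big((u-v)^\top x_t\big)^2+(G-2\delta)^\top(u-v)+\|\Delta\|_{M^+}^2.$$
Combine these two relations, using (8), $\|v\|\le\sqrt b$ and $b\ge1$:
$$\sum_t\big[\phi_t(v^\top x_t)-\phi_t(u^\top x_t)-\varepsilon_t\big]\le\|u-v\|_M^2-\|u-v-\Delta\|_{M^+}^2+2\|G\|_K^2+\frac{2\|u\|+4b}{T}.\tag{9}$$

*The correction.* Let $G_t$ be the value of $G$ before round $t$, and let $\xi_t=-6x_t^\top KG_t$. Then $\tilde w_t^\top x_t=v^\top x_t+\xi_t$. The upper bound in Assumption 3.1 gives
$$\phi_t(\tilde w_t^\top x_t)-\phi_t(v^\top x_t)\le a_t\xi_t+\xi_t^2.$$
The identity $\|G_t+a_tx_t\|_K^2=\|G_t\|_K^2+2a_tx_t^\top KG_t+a_t^2\pi_t$ telescopes to
$$\sum_ta_t\xi_t=-3\|G\|_K^2+3\sum_ta_t^2\pi_t.$$
By (3), $3a_t^2\le108b$. By (2) and Cauchy–Schwarz, $\xi_t^2\le36b\pi_t$. Also $\eta b\|x_t\|^2\le b\pi_t$. Therefore
$$\sum_t\big[\phi_t(\tilde w_t^\top x_t)+\eta b\|x_t\|^2-\phi_t(v^\top x_t)\big]\le-3\|G\|_K^2+145\,b\sum_t\pi_t.$$
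Adding this to (9) proves the lemma. $\square$

The next lemma bounds the sampling probabilities.

**Lemma A.2.** There is an event $\mathcal E$ of probability at least $1-T^{-2}$ on which every probe matrix is accurate, there is no abort, and $\sum_t\pi_t\le300k/\mu$ in each phase.

*Proof.* Let $X_t=\eta\|r\|^2$ if a row $r$ is appended in round $t$, and let $X_t=0$ otherwise. Then $0\le X_t\le1$, and the conditional mean of $X_t$ is at most $\eta$. So, conditionally on the past,
$$\mathbf E\,e^{X_t}\le e^{2\eta},\qquad\mathbf E\,e^{-I_t}\le e^{-\pi_t/2}.$$
Multiply these bounds over rounds and apply Markov's inequality. Except with probability $T^{-5}$,
$$\sum_{t=1}^TX_t\le2k+5\ln T\le7k.\tag{10}$$
For each fixed interval $J$ of rounds, except with probability $T^{-5}$,
$$\sum_{t\in J}\pi_t\le2\sum_{t\in J}I_t+10\ln T.\tag{11}$$
Let $\mathcal E$ be the event that all probe matrices are accurate, (10) holds, and (11) holds for all intervals. By Lemma 5.2, it fails with probability at most $8T^{-4}+T^{-5}+T^{-3}\le T^{-2}$.

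Assume $\mathcal E$. By (6) and $k^2\le T$, every value computed in step 2(c) is at most $4(1/\nu+\eta)\le5/k$. This rules out the first kind of abort.

Now consider a row $r$ at the moment it is appended. The matrix $M$ has not changed since the start of the block, so (6) gives
$$\mu=\|r\|_K^2\le4\big(\|r\|_{M^{-1}}^2+\eta\|r\|^2\big).$$
One of the two terms in parentheses is at least $\mu/8$. Hence
$$\ln\big(1+\|r\|_{M^{-1}}^2\big)+\eta\|r\|^2\ge\mu/9.\tag{12}$$
The logarithm in (12) is the increase in $\ln\det M$ caused by the row.

A cut multiplies $\det M$ by $1-\frac34\lambda_j(M^{-1})_{jj}$. This is at least $1/4$, because $M\succeq\Lambda$. Fewer than $4k/3$ cuts precede any row in its phase, so together they lower $\ln\det M$ by at most $2k$.

The phase starts from $M_0=(\nu+1/\eta)I$, and at all times $M\preceq M_0+R^\top R$. Thus, by (10),
$$\ln\det M-\ln\det M_0\le\eta\|R\|_F^2\le7k.$$
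The logarithms in (12) therefore sum to at most $9k$ over the rows appended so far in the phase. If there are $n$ such rows, then $n\mu/9\le9k+7k$, so $n\le144k/\mu$. This rules out the second kind of abort.

Finally, (11) gives $\sum_t\pi_t\le288k/\mu+10k\le300k/\mu$ in each phase. $\square$

We can now show that the cuts cancel the large ridge penalty. Let
$$\Gamma=5\nu\|u\|+8\sqrt{\theta/\eta}\,\|u\|_{(k)}.$$

**Lemma A.3.** Assume $\mathcal E$. Consider a phase with level $b$, and let $Z$ be the value of $\|v\|_\Lambda^2+D+Q$ at its end. Then, summing over the phase,
$$\sum_t(\rho_t-\varepsilon_t)\le\Gamma\sqrt b+\nu b/4-Z.$$

*Proof.* We first show that $\sqrt{\lambda_j}\,|v_j|\le\sqrt{\theta b}$ at the start of every block. This holds initially. By Lemma A.1, step 3 increases the left side by at most $\|\Delta\|_{M^+}\le8\sqrt b\le\sqrt{\theta b}$. If the left side then exceeds $\sqrt{\theta b}$, step 4 halves it. This proves the claim, and shows that at all times
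$$\sqrt{\lambda_j}\,|v_j|\le2\sqrt{\theta b}.\tag{13}$$

Suppose that feature $j$ is cut $n_j$ times. For $0\le l<n_j$, let $c_{jl}$ be the amount removed from $\lambda_j$ by cut number $l+1$, and let $v_{jl}$ be the value of $v_j$ at that moment. For $l=n_j$, let $c_{jl}$ and $v_{jl}$ be the final values of $\lambda_j$ and $v_j$. At moment $l$ we have $c_{jl}\le\lambda_j=4^{-l}/\eta$. Hence, using (13),
$$\sum_lc_{jl}=1/\eta,\qquad c_{jl}|v_{jl}|\le2^{1-l}\sqrt{\theta b/\eta}.\tag{14}$$

From now on, $v$, $\Lambda$, $D$ and $Q$ denote final values. The potential starts the phase at $(\nu+1/\eta)\|u\|^2$. It drops by $c_{jl}(u_j-v_{jl})^2$ at each cut, and its final value is at least $\|u-v\|_\Lambda^2$. So the potential differences in Lemma A.1 sum to at most
$$(\nu+1/\eta)\|u\|^2-\nu\|u-v\|^2-\sum_{j,l}c_{jl}(u_j-v_{jl})^2=2\nu\,u^\top v+2u^\top\beta-Y,\tag{15}$$
where
$$\beta_j=\sum_lc_{jl}v_{jl},\qquad Y=\nu\|v\|^2+\sum_{j,l}c_{jl}v_{jl}^2=\|v\|_\Lambda^2+D.$$
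All terms quadratic in $u$ have canceled.

A cut does not change $\|v\|_\Lambda^2+D$, and this quantity was below $\nu b$ before the last execution of step 3. So $Y\le2\nu b+128b\le4\nu b$. In particular, $\|v\|\le2\sqrt b$. By (14) and Cauchy–Schwarz,
$$\|\beta\|_\infty\le4\sqrt{\theta b/\eta},\qquad\|\beta\|\le\sqrt{Y/\eta}\le2\sqrt k\sqrt{\theta b/\eta}.$$
Together these give $u^\top\beta\le4\sqrt{\theta b/\eta}\,\|u\|_{(k)}$.

Now sum Lemma A.1 over the at most $T$ blocks of the phase. Using (15) and Lemma A.2, we obtain
$$\sum_t(\rho_t-\varepsilon_t)\le(4\nu\sqrt b+2)\|u\|+8\sqrt{\theta b/\eta}\,\|u\|_{(k)}-Y-Q+\Big(\frac{145\cdot300\,k}{\mu}+4\Big)b.$$
The first two terms total at most $\Gamma\sqrt b$. The last term is at most $\nu b/4$ by the choice of $\theta$. Since $Y+Q=Z$, the lemma follows. $\square$

*Proof of Theorem 3.1, part 1.* Assume $\mathcal E$, and let $b^*$ be the level of the phase that contains round $T$. If the levels are exhausted earlier, regard the remaining rounds as one more phase, whose level $b^*$ is the next power of two. In that case $b^*\ge T$, and those rounds contribute at most $4T\le\nu b^*/4$. So they obey the bound of Lemma A.3 with $Z=0$.

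Every earlier phase ended with $Z\ge\nu b$. Summing Lemma A.3 over $b=1,2,4,\dots,b^*$ gives
$$\begin{aligned}\sum_{t=1}^T(\rho_t-\varepsilon_t)&\le3.5\,\Gamma\sqrt{b^*}+\frac\nu4(2b^*-1)-\nu(b^*-1)\\&\le3.5\,\Gamma\sqrt{b^*}-\frac{\nu b^*}2+\nu\\&\le\frac{7\Gamma^2}\nu+\nu.\end{aligned}$$

Outside $\mathcal E$, a crude bound suffices. By (5), $\|P\|_F\le1$, so $K\preceq2I$. With (2)–(3), this gives $\|\tilde w_t\|\le10\sqrt b$. Since $b<T$, we get $\rho_t\le145T$ and $-\varepsilon_t\le2\|u\|^2+2T$ on every run. Thus the sum in (7) never exceeds $150T^2(1+\|u\|^2)$.

Since $\mathcal E$ fails with probability at most $T^{-2}$,
$$\mathbf E\,\mathrm{Reg}(u)\le\nu+\frac{7\Gamma^2}\nu+150(1+\|u\|^2).$$
Finally, substituting $\nu=\theta k$ and $\eta=k/T$ gives
$$\frac{\Gamma^2}{\nu}\le50\,\theta k\|u\|^2+128\,\frac{T\|u\|_{(k)}^2}{k^2}.\qquad\square$$

*Proof of Theorem 3.1, part 2.* Only rounds inside a block need to be considered. Outside $S$, the diagonal entries of $\Lambda$ are at least $1/\eta$. So (2) gives
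$$\sum_{j\notin S}v_j^2\le\eta\nu b.$$
For the same reason, (5) gives $\|z\|_K^2\le\eta(1+\nu)$ for every unit vector $z$ supported outside $S$. By Cauchy–Schwarz and (2), every such $z$ satisfies $(z^\top KG)^2\le\eta(1+\nu)b$. Therefore
$$\sum_{j\notin S}(\tilde w_t)_j^2\le2\eta\nu b+72\,\eta(1+\nu)b.$$
Apply (1) with $\sigma^2=\eta b$, conditionally on the training state:
$$\mathbf E\|w_t\|_0\le\frac{4k}3+2\nu+72(1+\nu)\le75\,\theta k.\qquad\square$$
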